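# Positive Quenched Complexity for Even Non-Quadratic Generalized Linear Models at Every Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a quadratic activation, the perceptron energy on the sphere of $\mathbb R^n$ has $2n$ critical points. We ask whether some other even activation has a subexponential number of them, at some sampling ratio $\alpha>1$. For analytic activations of at most exponential growth the answer is no: with high probability there are exponentially many non-degenerate, nearly orthogonal critical points. The result extends to generalized linear models whose loss is even and non-quadratic in the prediction, including phase retrieval. It concerns typical instances and holds for every $\alpha>1$. The proof plants a critical point whose pre-activations follow a law built by a curve shortening flow. The second moment is then controlled by a stochastic form of Huisken's monotonicity formula, which is strict unless the curve is a line.

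## 1 Introduction and main results

### 1.1 Introduction

A basic question about a high-dimensional empirical risk is whether it has exponentially many critical points. Maillard, Ben Arous and Biroli [1] extended the Kac-Rice method to generalized linear models. They obtained a variational formula for the growth rate of the mean number of critical points (the *annealed complexity*), and a replica prediction for that of the typical number (the *quenched complexity*). As a check, they verified that their formula vanishes for linear and quadratic activations. They left open for which activations and sampling ratios the complexities are positive.

The annealed theory has since advanced considerably. Asgari, Montanari and Saeed [2] bounded the mean number of local minima in multi-index models, and Montanari and Saeed [3] deduced trivialization results at large sampling ratio. Structured data are treated in [4]. Maillard, Bonnaire and Biroli [5] reduced the formulas to scalar problems and solved them numerically for phase retrieval. These results are all about first moments. As stressed in [5], a positive annealed complexity does not imply that a typical landscape has many critical points.

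For Gaussian landscapes, lower bounds come from the second moment method, developed for spherical spin glasses by Subag [6] and extended in [7, 8, 9]. The difficulty for an empirical risk is that the two-point computation depends on a whole function, the activation. One also has no reason to expect the critical points that dominate the mean to exist typically.

Here we turn the check of [1] into a rigidity question: *among even activations, is the quadratic one the only one with zero complexity?* One might expect others, for instance small perturbations of the quadratic, or convex activations with few samples. We show that in the analytic class there are none.

### 1.2 Main results

Let $\alpha>1$ and $m=\lfloor\alpha n\rfloor$. Let $\xi_1,\dots,\xi_m$ be i.i.d. standard Gaussian vectors in $\mathbb R^n$, and fix $x^\star\in\mathbb S^{n-1}$. We study
$$L(x)=\frac1m\sum_{\mu=1}^m\ell(\xi_\mu\cdot x,\ \xi_\mu\cdot x^\star),\qquad x\in\mathbb S^{n-1}.$$
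The two landscapes of [1] are $L_1$, given by $\ell(y,y^\star)=\phi(y)$, and $L_2$, given by $\ell(y,y^\star)=\frac12[\phi(y)-\phi(y^\star)]^2$. We write $\mathrm{Crit}_{n,L}$ for the total number of critical points.

We call $\ell$ *admissible* if it is real-analytic on $\mathbb R^2$, even in $y$, and satisfies $|\partial_y^j\ell|\le Ce^{C(|y|+|y^\star|)}$ for $j=1,2,3$.

**Theorem 1 (The dichotomy).** *Let $\ell$ be admissible and $\alpha>1$.*

1. *If $\partial_y^3\ell\equiv0$, then $L$ has at most $2n$ non-degenerate critical points.*
2. *Otherwise, for every $\varepsilon\in(0,1)$ there is $c>0$ such that, with probability tending to one, $L$ has a set of at least $e^{cn}$ non-degenerate critical points with pairwise overlaps $|x\cdot x'|\le\varepsilon$, each satisfying $|x\cdot x^\star|\le1/n$.*

In the first case $L$ is a quadratic form plus a constant, and its non-degenerate critical points are the unit eigenvectors of simple eigenvalues. The rest of the paper proves the second case.

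**Corollary 2 (The quenched complexity of $L_1$ and $L_2$).** *Let $\phi$ be even, real-analytic and non-constant, with $|\phi'''(y)|\le Ce^{C|y|}$. For every $\alpha>1$,*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\ln\mathrm{Crit}_{n,L_1}>0\quad\Longleftrightarrow\quad\phi\text{ is not of the form }a+by^2,$$
*and $\liminf_n n^{-1}\mathbb E\ln\mathrm{Crit}_{n,L_2}>0$ in all cases.*

*Proof.* Since $\mathrm{Crit}_{n,L}\ge2$, the second case of Theorem 1 gives a positive lower limit. If $\phi=a+by^2$, then $\mathrm{Crit}_{n,L_1}=2n$ almost surely, because a Wishart matrix has simple spectrum. Finally, suppose that the loss of $L_2$ is quadratic in $y$. Subtracting its expressions for two different values of $\phi(y^\star)$ shows that $\phi$ has degree two. The loss then has degree four, a contradiction. ∎

The corollary covers $\ln\cosh y$, $\cos y$, and $y^2+\epsilon y^4$ for any $\epsilon\ne0$. With $\phi(y)=y^k$ and $k\ge4$ even, it shows that the tensor $\sum_\mu\xi_\mu^{\otimes k}$ has exponentially many real eigenvectors.

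Theorem 1 also covers the phase retrieval loss $(y^2-y^{\star2})^2/(a+y^{\star2})$, $a>0$. For this loss, [5] predicts that spurious minima disappear at a finite $\alpha$, while the annealed count of saddles never trivializes. We find that typical instances keep exponentially many critical points at every $\alpha$.

**A note on evenness.** This hypothesis cannot be dropped. Take $L_1$ with $\phi(y)=y+\epsilon\cos y$. With high probability the Euclidean Hessian has norm $O(\epsilon)$ everywhere, and every critical point satisfies $\nabla L_1(x)=tx$ with $|t|\ge\alpha^{-1/2}-O(\epsilon)$. Since $(tx-t'x')\cdot(x-x')=\frac12(t+t')|x-x'|^2$, for small $\epsilon$ there is at most one critical point for each sign of $t$.

### 1.3 Method, outcomes and perspectives

We use a weighted second moment, in the spirit of Achlioptas and Peres [10], in the form of a quiet planting [11]. We are free to choose the law $\nu$ of the pre-activations $y_\mu=\xi_\mu\cdot x$ at the planted point, and the main step is to find one that works for a given $\ell$ and $\alpha$.

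Let $J(r)=-\frac12\ln(1-r^2)$. The second moment contains a term $(m-n)J(q)+nJ(\omega)$, where $q$ is the overlap of two points and $\omega$ is the cosine between their force vectors $(\partial_y\ell(y_\mu,y^\star_\mu))_\mu$. We cancel this term by taking for $\nu$ the final law of a planar martingale that ends on the graph of $\partial_y\ell$. On average, the martingale spends a fraction $1-1/\alpha$ of its speed horizontally and $1/\alpha$ vertically.

The link between martingales and curvature flow is due to Buckdahn, Cardaliaguet and Quincampoix [12] and to Soner and Touzi [13]. Our Lemma 3 adapts Huisken's monotonicity formula [14]. Martingales with averaged constraints also appear in message passing algorithms for the perceptron [15].

The proof requires no asymptotics of random determinants, so the technical hypothesis of [1] is not needed. It does not give the value of the quenched complexity, nor the indices of the critical points. These questions, and the extension to losses that are only smooth, remain open.

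## 2 The law of the planted pre-activations

From now on $\ell$ is admissible and $\partial_y^3\ell\not\equiv0$. Put
$$\psi=\partial_y\ell,\qquad p_1=1-1/\alpha,\qquad p_2=1/\alpha .$$
For $y^\star$ outside a discrete set, the odd analytic function $\psi(\cdot,y^\star)$ is non-linear, so its graph meets every line in a discrete set. Constants $C,c$ do not depend on $n$. For $|r|<1$ let
$$M_r(z,w)=\frac{w^2}2-\frac{(w-rz)^2}{2(1-r^2)}=\frac{rzw-\frac12r^2(z^2+w^2)}{1-r^2}.$$

### 2.1 Balanced martingales

**Definition.** Let $z(s)=(z_1(s),z_2(s))$, $s\in[0,1]$, be a continuous martingale started at $0$. Assume that a standard Gaussian *label* $y^\star$ is known at time $0$, and that $(y^\star,-z)$ has the law of $(y^\star,z)$. We say that $z$ is *balanced* if there are deterministic continuous non-decreasing *clocks* $a_1,a_2$, running from $0$ to $1$, such that
$$d\langle z\rangle\preceq\mathrm{diag}(da_1,da_2),\qquad \mathbb E\langle z_i\rangle_s=p_i\,a_i(s).\tag{1}$$

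In particular $z_i(s)$ is sub-Gaussian with variance proxy $a_i(s)$. We abbreviate $z_i=z_i(1)$. For $r=(r_1,r_2)\in(-1,1)^2$ and $w\in\mathbb R^2$, set
$$\Lambda_i(r_i)=\frac{r_i^2}2\int_0^1\frac{d\langle z_i\rangle}{1-r_i^2a_i},\qquad X(r,w)=\sum_{i=1}^2\big[M_{r_i}(z_i,w_i)+\Lambda_i(r_i)\big].$$
By (1), $\mathbb E\Lambda_i(r_i)=p_iJ(r_i)$.

**Lemma 3 (Monotonicity).** *For a balanced martingale, let $\tau_i=1-r_i^2a_i$ and*
$$X_s=\sum_{i}\Big[\frac{w_i^2}2-\frac{(w_i-r_iz_i(s))^2}{2\tau_i(s)}+\frac{r_i^2}2\int_0^s\frac{d\langle z_i\rangle}{\tau_i}\Big].$$
*Then $e^{X_s}$ is a supermartingale. In particular $\mathbb E[e^{X(r,w)}\mid y^\star]\le1$.*

*Proof.* With $g_i=r_i(w_i-r_iz_i(s))/\tau_i$, Itô's formula gives $dX_s=g\cdot dz-\frac12\sum_ig_i^2\,da_i$. The drift of $e^{X_s}$ is therefore
$$-\tfrac12e^{X_s}\,g^\top\big[\mathrm{diag}(da_1,da_2)-d\langle z\rangle\big]g\le0 .$$
A non-negative local supermartingale is a supermartingale. Finally $X_0=0$ and $X_1=X(r,w)$. ∎

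### 2.2 Ending on the graph of $\psi$

**Proposition 4.** *There are $\lambda\in(0,\infty)$ and a balanced martingale such that $z_2=\lambda\psi(z_1,y^\star)$ almost surely. The law $\nu$ of $(z_1,y^\star)$ is absolutely continuous.*

We use the following classical fact on the curve shortening flow of graphs, $\partial_\tau f=f''/(1+f'^2)$ (see [16, Ch. V] and [17]). Suppose that the initial datum is smooth and bounded together with all its derivatives. Then on any bounded time interval there is a unique solution with the same property. Its bounds depend only on those of the datum and on the interval, and $\sup|f'|$ does not increase.

*Proof.* **Step 1: approximate solutions.** Fix $k\ge1$. Let $\psi_k$ be smooth, compactly supported, odd in $y$, and equal to $\psi$ on $[-k,k]^2$. Cut $[0,1]$ into $K$ equal intervals, and let $b(s)>0$ be constant on each. For each label, solve backwards in time
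$$\partial_sU+\tfrac12\sigma^2\partial_y^2U=0,\qquad\sigma^{2}=\frac1{1+b(s)[(\partial_yU)^2+1/k]},\qquad U(1,\cdot)=\psi_k(\cdot,y^\star).$$
On each interval this is curve shortening flow, after rescaling $U$ and time. By uniqueness and the uniform bounds, $U$ is odd in $y$, and $U$ and its derivatives in $y$ depend continuously on $(b,y^\star)$.

Let $B,B'$ be independent Brownian motions, independent of $y^\star$, and define
$$dY_s=\sigma(s,Y_s)\,dB_s,\quad Y_0=0,\qquad V_s=U(s,Y_s)+k^{-1/2}\int_0^s\sigma\,dB' .$$
Then $(Y,V)$ is a martingale started at $0$, symmetric given $y^\star$. Its brackets are $d\langle Y\rangle=\sigma^2ds$ and $d\langle V\rangle=(1-\sigma^2)\,ds/b$.

Since $|\partial_yU|\le\|\partial_y\psi_k\|_\infty$, there are $0<b_-<b_+$, independent of $K$, such that $\sigma^2>p_1$ whenever $b(s)=b_-$, and $\sigma^2<p_1$ whenever $b(s)=b_+$. The Poincaré–Miranda theorem gives $b\in[b_-,b_+]^K$ for which $\mathbb E\sigma^2(s,Y_s)$ has average $p_1$ on every interval. Put
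$$\lambda_k^{-2}=\int_0^1\frac{ds}b,\qquad z^k=(Y,\lambda_kV),\qquad a_1^k(s)=s,\qquad a_2^k(s)=\lambda_k^2\int_0^s\frac{ds'}{b}.$$
Then $d\langle z_1^k\rangle=\sigma^2da_1^k$ and $d\langle z_2^k\rangle=(1-\sigma^2)\,da_2^k$. A positive semidefinite matrix of trace one is at most the identity, so the inequality in (1) holds. The equality in (1) holds at the endpoints of the intervals. Taking $K\ge kb_+/b_-$, it holds everywhere up to $1/k$.

**Step 2: the limit.** Change time so that $a_1^k+a_2^k=2s$. The clocks and brackets are then uniformly Lipschitz. Hence $(y^\star,z^k,\langle z^k\rangle,a^k)$ is tight, with bounded moments of all orders. The martingale properties, the symmetry and (1) pass to a subsequential limit, which is a balanced martingale $z$.

We may assume that $\lambda_k\to\lambda\in[0,\infty]$. Write $y=z_1$. Since $\lambda_k^{-1}z_2^k-\psi(z_1^k,y^\star)\to0$ in probability, there are two cases. If $\lambda<\infty$, then $z_2=\lambda\psi(y,y^\star)$, and $\lambda>0$ because $\mathbb Ez_2^2=p_2$. If $\lambda=\infty$, then $\psi(y,y^\star)=0$ almost surely.

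**Step 3: entropy bounds.** Let $h\in(0,1)$ and $r_0=\sqrt{1-h^2}$, so that $J(r_0)=\ln(1/h)$. Let $\hat w$ be a point of $h\mathbb Z^2$ nearest to $r_0z(1)$, and let $\Lambda=\Lambda_1(r_0)+\Lambda_2(r_0)$. On $\{\hat w=w\}$ we have $X((r_0,r_0),w)\ge\Lambda-1$. Lemma 3 and Jensen's inequality give
$$\mathbb P(\hat w=w\mid y^\star)\,\exp\mathbb E[\Lambda\mid\hat w=w,\,y^\star]\le e .$$
Take logarithms and average. Then repeat the argument with $r=(r_0,0)$ and the first coordinate only. Writing $\mathrm{Ent}$ for Shannon entropy, we obtain
$$\mathrm{Ent}(\hat w\mid y^\star)\ge\ln(1/h)-1,\qquad\mathrm{Ent}(\hat w_1\mid y^\star)\ge p_1\ln(1/h)-1.\tag{2}$$

Let $E_h=\mathrm{Ent}(\lfloor y/h\rfloor\mid y^\star)$. The second bound gives $E_h\ge p_1\ln(1/h)-C$. Suppose that $\lambda=\infty$. Let $n_0$ be the number of zeros of $\psi(\cdot,y^\star)$ in $[\lfloor y\rfloor,\lfloor y\rfloor+1]$, which is almost surely finite. By dominated convergence, as $h\to0$,
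$$E_h\le\mathrm{Ent}(\lfloor y\rfloor)+\mathbb E\ln\min(n_0,\,2+1/h)=o(\ln(1/h)).$$
This is a contradiction, so $\lambda<\infty$.

Given $\lfloor y/h\rfloor$ and $y^\star$, the point $\hat w$ now takes at most $Ce^{C(|y|+|y^\star|)}$ values, by the bound on $\partial_y\psi$. The first bound in (2) gives $E_h\ge\ln(1/h)-C$. Let $y_h$ be uniform in the cell of length $h$ containing $y$. Its differential entropy given $y^\star$ is $E_h+\ln h\ge-C$, and its second moment is bounded. So the law of $(y_h,y^\star)$ has bounded relative entropy with respect to the standard Gaussian measure. By lower semicontinuity, $\nu$ has finite relative entropy, and is absolutely continuous. ∎

Multiplying $\ell$ by $\lambda$ does not change the critical points, so **we assume $\lambda=1$**. We write $y=z_1$ and $u=z_2=\psi(y,y^\star)$. A prime denotes a second copy of the martingale, with the same label and conditionally independent given that label.

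### 2.3 The strict inequality

**Lemma 5.** *There is $\kappa>0$ such that, for all $r\in(-1,1)^2$ and $\theta\in[\frac12,2]$,*
$$\mathbb E\exp X\big(r,(y',\theta u')\big)\le1-\kappa|r|^2 .$$
*Moreover $\mathrm{Cov}(yy',uu')\prec\mathrm{diag}(p_1,p_2)$, as $2\times2$ matrices.*

*Proof.* Let $w=(y',\theta u')$ and $R=\mathrm{diag}(r_1,r_2)$. For a time $s$, put
$$\beta^2=\sum_ir_i^2a_i(s),\qquad\zeta=Rz(s),\qquad\Delta=R\big[\mathrm{diag}(a(s))-\langle z\rangle_s\big]R .$$
By (1), $\Delta\succeq0$, $\mathrm{tr}\,\Delta\le\beta^2$ and $\mathbb E\,\mathrm{tr}\,\Delta\ge p\beta^2$, where $p=\min(p_1,p_2)$.

The conditional law of $y$ has a density, and $\psi(\cdot,y^\star)$ is non-linear. Hence $\mathbb E[ww^\top\mid y^\star]$ is almost surely positive definite. Choose $\delta>0$, independent of $\theta$, such that this matrix dominates $\delta I$ with probability at least $1-p/2$. By conditional independence,
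$$\sum_ir_i^2a_i(s)\,\mathbb Ew_i^2-\mathbb E(w\cdot\zeta)^2=\mathbb E[w^\top\Delta w]\ge\tfrac12\delta p\beta^2.\tag{3}$$
For $s=\theta=1$ this is the second claim.

Now assume $0<\beta^2\le\frac12$. The variable $\Upsilon=1+|w|+|\zeta|/\beta$ is sub-Gaussian, uniformly in all parameters. Since $1/\tau_i=1+O(\beta^2)$ on $[0,s]$,
$$X_s=w\cdot\zeta+\frac12\sum_i\big[r_i^2\langle z_i\rangle_s-\zeta_i^2-r_i^2a_i(s)w_i^2\big]+O(\beta^3\Upsilon^2).$$
The first term is $O(\beta\Upsilon^2)$ and the second is $O(\beta^2\Upsilon^2)$. Also $\mathbb E\zeta_i^2=r_i^2\,\mathbb E\langle z_i\rangle_s$. Expanding the exponential and using (3), we find $\beta_0\in(0,\frac12)$ such that, whenever $\beta^2\le2\beta_0^2$,
$$\mathbb Ee^{X_s}=1-\tfrac12\mathbb E[w^\top\Delta w]+O(\beta^3)\le1-\tfrac18\delta p\beta^2 .$$
By continuity of the clocks we can choose $s$ with $\beta=\beta_0|r|$. Lemma 3, applied given $(y^\star,w)$, gives $\mathbb Ee^{X_1}\le\mathbb Ee^{X_s}$. ∎

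## 3 Proof of Theorem 1

We write w.h.p. for "with probability tending to one". An event is *negligible* if its probability is $O(n^{-B})$ for every $B$. We denote by $\varphi_\Sigma$ the centered Gaussian density of covariance $\Sigma$, and by $P_v^\perp$ the projection orthogonal to $v$. Set
$$\eta=n^{-20},\qquad\rho_n=1-\eta^2,\qquad N=n-1 .$$

### 3.1 Planting a critical point

Decompose the data along $x^\star$ and its orthogonal complement. This gives a vector $\mathbf y^\star\in\mathbb R^m$ and an independent standard Gaussian matrix $\Xi\in\mathbb R^{m\times N}$.

A *seed* $\mathsf s$ consists of a uniform point $x$ of the equator $\mathbb S^{N-1}=\{x\cdot x^\star=0\}$ and of copies $z^1,\dots,z^m$ of the martingale, with labels $y_1^\star,\dots,y_m^\star$. Given $\mathbf y^\star$, these objects are independent of each other and of $\Xi$. The endpoints of the martingales form vectors $\mathbf y,\mathbf u\in\mathbb R^m$. With $W,W'$ further independent standard Gaussian matrices, let
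$$\Xi^0=\mathbf y\,x^\top+P_{\mathbf u}^\perp WP_x^\perp,\qquad\Xi^\rho=\sqrt\rho\,\Xi^0+\sqrt{1-\rho}\,W'\quad(0<\rho<1).$$
For the data $(\mathbf y^\star,\Xi^0)$ we have $\Xi^0x=\mathbf y$, and the Euclidean gradient is
$$\nabla L(x)=\frac{\mathbf y\cdot\mathbf u}m\,x+\frac{\mathbf y^\star\cdot\mathbf u}m\,x^\star.\tag{4}$$
Thus $x$ is critical when $\mathbf y^\star\cdot\mathbf u=0$.

Let $\mathcal E$ be the event that $\big||\mathbf u|^2-p_2m\big|\le m^{3/4}$ and
$$\sum_\mu\Lambda_i^\mu(r)\ge mp_iJ(r)-m^{3/4}r^2\qquad\text{for }i=1,2\text{ and all }|r|\le\rho_n.\tag{5}$$
Its complement is negligible. For the first condition this is Bernstein's inequality. For the second, (1) lets us write $\langle z_i\rangle_s=\int_0^{a_i(s)}\vartheta(a)\,da$, with $0\le\vartheta\le1$ and $\mathbb E\vartheta(a)=p_i$ for almost every $a$. The sum in (5) then differs from its mean by at most $r^2$ times
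$$\int_0^1\Big|\sum_\mu(\vartheta^\mu(a)-p_i)\Big|\frac{da}{1-\rho_n^2a}.$$
Each $L^k$ norm of this integral is $O(\sqrt m\ln n)$, and Markov's inequality applies.

Let $\pi_n$ be the probability that a centered Gaussian of variance $m\,\mathbb E(y^\star u)^2$ lies in $[-\eta,\eta]$. We give the seed the weight
$$\chi=\pi_n^{-1}\,\mathbf 1_{\mathcal E}\,\mathbf 1\{|\mathbf y^\star\cdot\mathbf u|\le\eta\}\le n^C .$$
Let $Z_\rho^{\mathsf s}$ be the density of $\Xi^\rho$, given the seed, with respect to the standard Gaussian measure. Define
$$Z_\rho=\mathbb E\big[\chi\,Z_\rho^{\mathsf s}(\Xi)\mid\mathbf y^\star,\Xi\big],\qquad Z=Z_{\rho_n}.$$
Take two seeds, conditionally independent given $\mathbf y^\star$, and put $k_\rho=\mathbb E_\Xi[Z_\rho^{\mathsf s}Z_\rho^{\mathsf s'}]$. Then $\mathbb EZ_\rho^2=\mathbb E[\chi\chi'k_\rho]$.

**Lemma 6 (The two-point kernel).** *Let $\mathbf e=\mathbf u/|\mathbf u|$, $q=x\cdot x'$ and $\omega=\mathbf e\cdot\mathbf e'$. Then*
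$$k_\rho=2\pi\varphi_\Sigma(\mathbf b)\,\exp\Big\{mJ(\rho q)+\sum_\mu M_{\rho q}(y_\mu,y'_\mu)+(N-2)J(\rho\omega)\Big\},\tag{6}$$
*where*
$$\Sigma=\frac{1-\rho^2}{1-\rho^2q^2}\begin{pmatrix}1&-\rho q\omega\\-\rho q\omega&1\end{pmatrix},\qquad\mathbf b=\frac{\rho\sqrt{1-q^2}}{1-\rho^2q^2}\begin{pmatrix}\mathbf e\cdot(\mathbf y'-\rho q\,\mathbf y)\\\mathbf e'\cdot(\mathbf y-\rho q\,\mathbf y')\end{pmatrix}.$$
*In particular $2\pi\varphi_\Sigma(\mathbf b)\le(1-\rho^2)^{-3/2}$.*

Given $q$, the kernel and the constraints on $\mathbf y^\star\cdot\mathbf u$ and $\mathbf y^\star\cdot\mathbf u'$ depend only on the sum of $m$ i.i.d. copies of
$$\mathbf V=(yy',\,uu',\,uy',\,yu';\ \ y^\star u;\ \ y^\star u';\ \ y^2,\,yu,\,u^2,\,y'^2,\,y'u',\,u'^2)\in\mathbb R^{12}.$$
Let $S=m^{-1/2}\sum_\mu(\mathbf V_\mu-\mathbb E\mathbf V)$ and $G\sim\mathcal N(0,\mathrm{Cov}\,\mathbf V)$.

**Lemma 7 (Gaussian replacement).** *The vector $G$ is non-degenerate, and its four blocks $(G_1,\dots,G_4)$, $G_5$, $G_6$, $(G_7,\dots,G_{12})$ are independent. For each $B$, uniformly over Borel functions $0\le f\le n^B$,*
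$$\mathbb Ef(S)=(1+o(1))\,\mathbb Ef(G)+o(1).$$

Both lemmas are proved in Appendix A. Lemma 7 gives $\mathbb E\chi\to1$ and $\mathbb E\chi\chi'\to1$. Therefore
$$\mathbb E[Z\mid\mathbf y^\star]=\mathbb E[\chi\mid\mathbf y^\star]\longrightarrow1\quad\text{in }L^2.\tag{7}$$

### 3.2 The second moment

**Proposition 8.** *The following hold uniformly in $\rho\in[\frac12,\rho_n]$.*

(a) *For large $n$ and all $\delta\in(0,1)$, $\ \mathbb E\big[\chi\chi'k_\rho\,\mathbf 1\{\max(|q|,|\omega|)\ge\delta\}\big]\le n^Ce^{-c\delta^2n}$.*

(b) *$\mathbb EZ_\rho^2=\mathcal C(\rho)+o(1)$, where $\mathcal C$ is real-analytic on a neighborhood of $[\frac12,1]$.*

*Proof of (a).* The overlap $q$ is independent of the martingales. Put $r_1=\rho q$. The density of $q$ is at most $C\sqrt n\,e^{-(N-3)J(q)}\le C\sqrt n\,e^{-(N-3)J(r_1)}$.

We work on $\mathcal E\cap\mathcal E'$. For $r_2=\rho\omega$ and $\theta=|\mathbf u|/|\mathbf u'|\in[\frac12,2]$,
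$$\sum_\mu M_{r_2}(u_\mu,\theta u'_\mu)=|\mathbf u|^2\,\frac{\rho(1-\rho)\omega^2}{1-\rho^2\omega^2}\ge0 .$$
This sum and $NJ(r_2)$ are $n^C$-Lipschitz functions of $(r_2,\theta)\in[-\rho_n,\rho_n]\times[\frac12,2]$. Hence there is a deterministic grid of polynomial size in this rectangle containing a point $(r_2,\theta)$ with $|r_2-\rho\omega|\le1/n$ and
$$(N-2)J(\rho\omega)\le(N-2)J(r_2)+\sum_\mu M_{r_2}(u_\mu,\theta u'_\mu)+1 .$$
Next, $m-N=p_1m+O(1)$, $N=p_2m+O(1)$ and $J(r_i)\le C\ln n$. So (5) gives
$$(m-N+3)J(r_1)+(N-2)J(r_2)\le\sum_\mu\big[\Lambda_1^\mu(r_1)+\Lambda_2^\mu(r_2)\big]+m^{3/4}|r|^2+C\ln n .$$
By (6), the product of $\chi\chi'k_\rho$ and the density of $q$ is therefore at most
$$n^C\,e^{m^{3/4}|r|^2}\prod_\mu\exp X^\mu\big(r,(y'_\mu,\theta u'_\mu)\big).$$
For fixed $(r,\theta)$ the factors are i.i.d., so by Lemma 5 this expression has mean at most $n^Ce^{-(\kappa m-m^{3/4})|r|^2}$. On the event in (a), $|r|^2\ge\delta^2/4-2/n$. Summing over the grid points that satisfy this bound, and integrating over $q\in[-1,1]$, proves (a).

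*Proof of (b).* Take $\delta=K\sqrt{\ln n/n}$, with $K$ so large that the bound in (a) is $o(1)$. On $\mathcal A=\{|q|,|\omega|<\delta\}$,
$$k_\rho\le n^C\exp\Big\{\frac{\rho q\,\mathbf y\cdot\mathbf y'}{1-\rho^2q^2}\Big\}.$$
Since $yy'$ is centered and sub-exponential, $\mathbb E[k_\rho^2\mathbf 1_{\mathcal A}]\le n^C$. By the Cauchy-Schwarz and Bernstein inequalities, we may drop $\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}$ and restrict to
$$\mathcal B=\big\{|S_1|\le K'\sqrt{\ln n},\ \ |S_j|\le\ln n\text{ for }j\ge7\big\},$$
with $K'$ large, at a cost $o(1)$.

For fixed $q$, the integrand is now a function of $S$ bounded by $n^C$. Lemma 7 lets us replace $S$ by $G$. Integrating over $G_5$ and $G_6$ cancels the factor $\pi_n^{-2}$.

Put $Q=\sqrt m\,q$. Uniformly on $\mathcal A\cap\mathcal B$, the density of $Q$ is $1+o(1)$ times that of $\mathcal N(0,1/p_2)$, and the exponent in (6) is $\Phi_\rho+o(1)$, where
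$$\Phi_\rho=\frac{\rho^2(p_2-p_1)}2Q^2+\rho QG_1+\frac{\rho^2G_2^2}{2p_2}.$$

The variables $G_3,G_4$ enter only through $\mathbf b$, which is affine in them. Its coefficients are within $O(n^{-1/3})$ of those of
$$\rho\,p_2^{-1/2}\big(G_3-\rho Q\,\mathbb E[yu],\ G_4-\rho Q\,\mathbb E[yu]\big).$$
Also $\Sigma=(1-\rho^2)I+O(n^{-1/3})$. Given the other coordinates, $(G_3,G_4)$ is Gaussian, with a fixed covariance $\Sigma_0\succ0$ and a mean linear in $(G_1,G_2)$. The conditional mean of $\varphi_\Sigma(\mathbf b)$ is thus $(1+o(1))\varphi_{\Sigma_\rho}(\mathbf b_\rho)$, where
$$\Sigma_\rho=(1-\rho^2)I+\rho^2\Sigma_0/p_2,$$
and $\mathbf b_\rho$ is linear in $(Q,G_1,G_2)$ with coefficients polynomial in $\rho$. The matrix $\Sigma_\rho$ is positive definite on all of $[\frac12,1]$.

Define $\mathcal C(\rho)=2\pi\,\mathbb E[e^{\Phi_\rho}\varphi_{\Sigma_\rho}(\mathbf b_\rho)]$, with $Q\sim\mathcal N(0,1/p_2)$ independent of $G$. For $\rho\le1$,
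$$\Phi_\rho-\frac{p_2}2Q^2\le-\frac{p_1}2\Big(\rho Q-\frac{G_1}{p_1}\Big)^2+\frac{G_1^2}{2p_1}+\frac{G_2^2}{2p_2}.$$
By Lemma 5, the inverse covariance of $(G_1,G_2)$ strictly dominates $\mathrm{diag}(1/p_1,1/p_2)$. So $\mathcal C(\rho)$ is a Gaussian integral over $\mathbb R^3$ whose exponent is negative definite, uniformly in $\rho\in[\frac12,1]$. It is therefore analytic near this interval. The same uniformity shows that removing the restriction to $\mathcal A\cap\mathcal B$ costs $o(1)$. ∎

### 3.3 From the second moment to high probability

A bounded second moment only shows that $Z$ is of order one with positive probability. We improve this using the analyticity of $\mathcal C$ at $1$. For a function $f$ of Gaussian variables, let $f^{(k)}$ be its Hermite component of degree $k$. The next lemma, proved in Appendix A, is a soft relative of the dimension-free inequalities of [18, 19].

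**Lemma 9.** *For all $R>1$, $B<\infty$ and $\delta>0$ there is $\epsilon>0$ with the following property. If a polynomial $f$ in any number of standard Gaussian variables satisfies $\mathbb Ef\ge\frac12$ and $\sum_kR^k\|f^{(k)}\|_2^2\le B$, then $\mathbb P(|f|\le\epsilon)\le\delta$.*

**Proposition 10.** $\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb P(Z\le\epsilon)=0$.

*Proof.* Expand $Z$ in Hermite polynomials of $\Xi$ at fixed $\mathbf y^\star$, and let $c_{n,k}=\mathbb E(Z^{(k)})^2$. Adding Gaussian noise acts on densities by the Ornstein-Uhlenbeck semigroup, so $Z_{t\rho_n}=\sum_kt^{k/2}Z^{(k)}$. By Proposition 8(b),
$$\sum_kc_{n,k}t^k\longrightarrow\mathcal C(t),\qquad t\in[\tfrac34,1].$$
These power series are uniformly bounded on the unit disc. By Vitali's theorem $c_{n,k}\to c_k$, where $\sum_kc_kt^k=\mathcal C(t)$ on $[\frac34,1)$. Monotone convergence extends the identity to $t=1$. The $c_k$ are non-negative and $\mathcal C$ is analytic at $1$, so Pringsheim's theorem gives $R>1$ with $\sum_kc_kR^k<\infty$.

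Let $k_n\to\infty$ so slowly that $\sum_{k\le k_n}R^k|c_{n,k}-c_k|\to0$, and put $f_n=\sum_{k\le k_n}Z^{(k)}$. Then $\mathbb E(Z-f_n)^2\to\mathcal C(1)-\sum_kc_k=0$.

Fix $\delta>0$. By (7) and Markov's inequality, there is $B$ such that, for large $n$, the polynomial $f_n$ satisfies the hypotheses of Lemma 9 for all $\mathbf y^\star$ outside a set of probability $\delta$. With the $\epsilon$ of that lemma, $\mathbb P(|f_n|\le\epsilon)\le2\delta$. Hence $\limsup_n\mathbb P(Z\le\epsilon/2)\le2\delta$. ∎

### 3.4 Counting the critical points

Let $\mathcal R$ be the set of points of the equator lying within distance $1/n$ of a non-degenerate critical point of $L$. The last lemma, also proved in Appendix A, removes the errors of size $\eta$.

**Lemma 11.** *Outside a negligible set of $(\mathbf y^\star,\mathsf s)$, and uniformly in these variables, the landscape with data $(\mathbf y^\star,\Xi^{\rho_n})$ satisfies $x\in\mathcal R$ with conditional probability $1-o(1)$.*

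*End of the proof of Theorem 1.* Consider the random measure on the equator
$$\mathfrak m(A)=\mathbb E\big[\chi\,Z^{\mathsf s}_{\rho_n}(\Xi)\,\mathbf 1\{x\in A\}\mid\mathbf y^\star,\Xi\big],$$
whose total mass is $Z$. The function $Z^{\mathsf s}_{\rho_n}$ is the density of $\Xi^{\rho_n}$, and we have $\chi\le n^C$ and $\mathbb E\chi\to1$. So Lemma 11 gives $\mathbb E\,\mathfrak m(\mathcal R^c)\to0$. Together with Proposition 10, this shows that $\mathfrak m(\mathcal R)\ge1/n$ w.h.p.

By Proposition 8(a) and Markov's inequality, there is $c>0$ such that w.h.p.
$$\mathfrak m^{\otimes2}\{|x\cdot x'|\ge\varepsilon/2\}\le e^{-3cn}.$$
On these two events, draw $\lceil e^{cn}\rceil$ independent points from the normalized restriction of $\mathfrak m$ to $\mathcal R$. The mean number of pairs with absolute overlap at least $\varepsilon/2$ is at most $4n^2e^{-cn}<1$. Some draw therefore has no such pair.

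Move each of its points to a non-degenerate critical point within distance $1/n$. The new absolute overlaps are at most $\varepsilon/2+2/n\le\varepsilon<1$, so these critical points are distinct. Each satisfies $|x\cdot x^\star|\le1/n$. ∎

## Appendix A. Technical steps of the proof of Theorem 1

### A.1 Proof of Lemma 6

The vector $T_{\mathsf s}\Xi=(\Xi x,\,P_x^\perp\Xi^\top\mathbf e)$ is standard Gaussian in $\mathbb R^m\times x^\perp$. The matrix $\Xi^0$ has the law of $\Xi$ conditioned on $T_{\mathsf s}\Xi=\mathbf t$, where $\mathbf t=(\mathbf y,0)$. Hence
$$Z_\rho^{\mathsf s}(\Xi)=\frac{\varphi_{(1-\rho)I}(T_{\mathsf s}\Xi-\sqrt\rho\,\mathbf t)}{\varphi_I(T_{\mathsf s}\Xi)}=\frac{\varphi_{(1-\rho)I}(\mathbf t-\sqrt\rho\,T_{\mathsf s}\Xi)}{\varphi_I(\mathbf t)}.$$
Let $\Xi_1,\Xi_2$ be standard Gaussian matrices with entrywise correlation $\rho$. The last expression shows that $k_\rho$ is the joint density of $(T_{\mathsf s}\Xi_1,T_{\mathsf s'}\Xi_2)$ at $(\mathbf t,\mathbf t')$, divided by the product of the marginal densities. This ratio has three factors.

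First, $(\Xi_1x,\Xi_2x')$ consists of $m$ independent pairs of correlation $\rho q$. They contribute $\exp\{mJ(\rho q)+\sum_\mu M_{\rho q}(y_\mu,y'_\mu)\}$.

Second, the components of $(\Xi_1^\top\mathbf e,\Xi_2^\top\mathbf e')$ orthogonal to $x$ and $x'$ form $N-2$ pairs of correlation $\rho\omega$, independent of the other coordinates. Evaluated at $0$, they contribute $e^{(N-2)J(\rho\omega)}$.

Third, let $v=(x'-qx)/\sqrt{1-q^2}$ and $v'=(x-qx')/\sqrt{1-q^2}$. Then $v\cdot x'=v'\cdot x=\sqrt{1-q^2}$ and $v\cdot v'=-q$. Given $\Xi_1x=\mathbf y$ and $\Xi_2x'=\mathbf y'$, the rows of $(\Xi_1v,\Xi_2v')$ are independent Gaussian vectors, with mean and covariance
$$\frac{\rho\sqrt{1-q^2}}{1-\rho^2q^2}\begin{pmatrix}y'_\mu-\rho qy_\mu\\y_\mu-\rho qy'_\mu\end{pmatrix},\qquad\frac{1-\rho^2}{1-\rho^2q^2}\begin{pmatrix}1&-\rho q\\-\rho q&1\end{pmatrix}.$$
So the remaining pair $(\mathbf e\cdot\Xi_1v,\ \mathbf e'\cdot\Xi_2v')$ has conditional law $\mathcal N(\mathbf b,\Sigma)$, and contributes $2\pi\varphi_\Sigma(\mathbf b)$. The final bound follows from $\det\Sigma\ge(1-\rho^2)^3$. ∎

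### A.2 Proof of Lemma 7

View $\mathbf V$ as an analytic function of $(y,y',y^\star)\in\mathbb R^3$. Its four blocks have the four possible pairs of parities in $y$ and $y'$. The law of $(y,y',y^\star)$ is invariant under each of the two sign changes, so the blocks are uncorrelated.

Suppose that a linear combination of the coordinates of $\mathbf V$ is constant on $\mathbb R^3$. Taking $y=y'=0$ shows that the constant is zero. By parity, the contribution of each block vanishes identically. Fix $y^\star\ne0$ such that $\psi(\cdot,y^\star)$ is non-linear.

- The graph of this function spans $\mathbb R^2$, so the coefficients in the first three blocks vanish.
- The graph is not contained in a union of two lines, so no non-zero quadratic form vanishes on it. Setting $y'=0$, and then $y=0$, shows that the coefficients in the last block vanish.

The partial derivatives of $\mathbf V$, taken over all points, therefore span $\mathbb R^{12}$. Hence the analytic map $\mathbf V_1+\dots+\mathbf V_{12}:\mathbb R^{36}\to\mathbb R^{12}$ is a submersion somewhere, and so almost everywhere. By Proposition 4, $(y,y',y^\star)$ has a density. It follows that $\mathbf V_1+\dots+\mathbf V_{12}$ has a density, and in particular $\mathrm{Cov}\,\mathbf V\succ0$.

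We now apply [20, Theorem 19.5]. It concerns i.i.d. vectors with a non-degenerate covariance and a finite moment of integer order $s\ge3$, some convolution power of whose law has a non-zero absolutely continuous part. It states that the law of the normalized sum is within $o(m^{-(s-2)/2})$, in total variation, of the signed measure with density
$$\varphi_{\mathrm{Cov}\,\mathbf V}\Big(1+\sum_{j=1}^{s-2}m^{-j/2}P_j\Big),$$
where the $P_j$ are fixed polynomials. Here $\mathbf V$ has all moments, and we take $s\ge2B+3$. On the ball of radius $\ln n$ the bracket is $1+o(1)$. Outside this ball, both the signed measure and the law of $G$ have mass $o(n^{-B})$. ∎

### A.3 Proof of Lemma 9

Suppose that polynomials $f_j$ satisfy the hypotheses and $\mathbb P(|f_j|\le1/j)>\delta$. With $g,g'$ independent standard Gaussian vectors, put
$$F_j(\theta)=f_j(g\cos\theta+g'\sin\theta),\qquad\theta\in\mathbb C .$$
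The component $f_j^{(k)}$ contributes a trigonometric polynomial of degree at most $k$. By rotation invariance, each of its Fourier coefficients has $L^2$ norm at most $\|f_j^{(k)}\|_2\le\sqrt B\,R^{-k/2}$. For $\tau=\frac14\ln R$ it follows that
$$\mathbb E\sup_{|\mathrm{Im}\,\theta|\le\tau}|F_j(\theta)|\le\sqrt B\sum_k(2k+1)R^{-k/4}<\infty .$$
By the theorems of Montel and Prokhorov, a subsequence converges in law to a random holomorphic function $F$ on the open strip. This function is stationary on $\mathbb R$, and $F(0)$ and $F(\pi/2)$ are independent. Moreover $\mathbb EF(0)\ge\frac12$, because the $f_j$ are bounded in $L^2$, and $\pi_0:=\mathbb P(F(0)=0)\ge\delta$.

If $F\not\equiv0$, its real zeros have Lebesgue measure zero. Stationarity and Fubini's theorem then give
$$\pi_0=\mathbb P(F\equiv0)\le\mathbb P\big(F(0)=F(\pi/2)=0\big)=\pi_0^2 .$$
Thus $\pi_0=1$, which contradicts $\mathbb EF(0)\ge\frac12$. ∎

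### A.4 Proof of Lemma 11

Let $D=\mathrm{diag}(\partial_y\psi(y_\mu,y_\mu^\star))$. There is $\delta_0>0$ such that, outside a negligible event:

1. all $|y_\mu|$ and $|y_\mu^\star|$ are at most $(\ln n)^{2/3}$;
2. at least $n+1$ diagonal entries of $D$ exceed $\delta_0$ in absolute value;
3. $|P_{\mathbf u}^\perp D\mathbf y^\star|\ge1$.

Property 1 follows from sub-Gaussianity. Property 2 follows from Hoeffding's inequality, since $\partial_y\psi\ne0$ holds $\nu$-almost surely and $\alpha>1$. For property 3, the non-zero analytic functions $\psi$ and $y^\star\partial_y\psi$ have opposite parities in $y$, so they are linearly independent under $\nu$. After truncation, Hoeffding's inequality shows that the Gram matrix of $(\mathbf u,D\mathbf y^\star)$ dominates $cmI$ outside a negligible event.

The lemma is applied only where $\chi\ne0$, and is to be read for such seeds. We therefore fix $(\mathbf y^\star,\mathsf s)$ with properties 1–3 and $|\mathbf y^\star\cdot\mathbf u|\le\eta$.

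**The Hessian.** For the data $(\mathbf y^\star,\Xi^0)$, the Riemannian Hessian at $x$ acts on $\mathbb Rx^\star\oplus\{x,x^\star\}^\perp$ as
$$\mathsf H=\frac1mT^\top DT-tI=\begin{pmatrix}h_0&\mathbf k^\top\\\mathbf k&\mathsf H_\perp\end{pmatrix},\qquad T=[\mathbf y^\star,\ P_{\mathbf u}^\perp\widetilde W],\qquad t=\frac{\mathbf y\cdot\mathbf u}m,$$
where $\widetilde W\in\mathbb R^{m\times(n-2)}$ is standard Gaussian. W.h.p. we have $\|\mathsf H\|\le n^{o(1)}$ by property 1, and $|\mathbf k|\ge1/n$ by property 3.

We claim that $\|\mathsf H^{-1}\|\le n^7$ w.h.p. The argument below is unaffected by an arbitrarily small change of $t$, so we may assume $h_0\ne0$. For a non-zero symmetric matrix $A$ and a standard Gaussian vector $g$,
$$\sup_a\mathbb P\big(|g^\top Ag-a|\le\epsilon\|A\|\big)\le C\sqrt\epsilon.\tag{8}$$
To see this, diagonalize $A$ and condition on all coordinates of $g$ except the one whose eigenvalue has largest modulus.

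Add the columns of $\widetilde W$ one at a time. Each new Schur complement has the form $m^{-1}g^\top Ag-t$. Here $g$ is the new column, $A$ depends on the earlier columns, and $A-D$ has rank at most $n$. By property 2, $\|A\|\ge\delta_0$. So all leading principal minors of $\mathsf H$ are almost surely non-zero. Write
$$\mathsf H^{-1}=\begin{pmatrix}R_0&\mathbf j^\top\\\mathbf j&R_\perp\end{pmatrix}.$$
The last diagonal entry of $R_\perp$ is the inverse of the last Schur complement. By (8) it is at most $n^2$ in absolute value, w.h.p.

The law of $R_\perp$ is rotation invariant. For an independent Gaussian vector $g'$ we thus have $|g'^\top R_\perp g'|\le n^2|g'|^2$ w.h.p. By (8) we also have $|g'^\top R_\perp g'|\ge\|R_\perp\|/n$ w.h.p. Therefore $\|R_\perp\|\le2n^4$ w.h.p. The identities
$$\mathbf k\,\mathbf j^\top=I-\mathsf H_\perp R_\perp,\qquad R_0\,\mathbf k=-\mathsf H_\perp\mathbf j$$
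then give $|\mathbf j|\le n^{5+o(1)}$ and $|R_0|\le n^{6+o(1)}$, which proves the claim.

**The Newton step.** For the data $(\mathbf y^\star,\Xi^{\rho_n})$, let $F(v)=L\big((x+v)/|x+v|\big)$, for $v\perp x$ with $|v|\le1/n$. W.h.p. all data vectors have norm at most $n^{1/2+o(1)}$, and $\|\Xi^{\rho_n}-\Xi^0\|\le\eta\,n^{1/2+o(1)}$. All arguments of $\ell$ are then $O((\ln n)^{2/3})$, so the first three derivatives of $\ell$ are $n^{o(1)}$ there. Using (4), we obtain
$$|\nabla F(0)|\le n^2\eta,\qquad\|\nabla^2F(v)-\mathsf H\|\le n^2(\eta+|v|).$$
Since $\eta=n^{-20}$, the map $v\mapsto v-\mathsf H^{-1}\nabla F(v)$ is $2/n$-Lipschitz on the ball of radius $n^{-10}$, and it moves the origin by at most $n^{-11}$. It therefore has a fixed point in this ball. At that point $\nabla F=0$ and $\nabla^2F$ is invertible, so $x\in\mathcal R$. ∎
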